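# Implicit variables in conic optimization: artificial local minimizers that no semidefinite reformulation avoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Making implicit variables explicit can create local minimizers which the original problem does not have. We show that a better semidefinite model cannot always repair this. We construct a polynomial optimization problem over a five-dimensional section of the $3\times3$ copositive cone with exactly one local minimizer. It admits semidefinite reformulations, but each of them, of any size, has a continuum of nonglobal local minimizers. This happens although the implicit variable of the standard reformulation can be selected continuously. A second example, with a quadratic objective and a compact convex feasible set, also covers exponential and power cones. Such examples are necessarily nongeneric: for convex constraints, definable data, and a locally Lipschitz gradient, almost every linear perturbation of the objective removes the artificial local minimizers of a given reformulation. This fails if a smooth nonconvex constraint set is added.

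**MSC:** 49J53, 90C22, 90C26, 14P10

## 1 Introduction

A feasible set is often described by requiring that certain auxiliary variables exist. Mehlitz [14] studies such *implicit variables* through the pair of problems

$$\min_z\{f(z)\mid z\in M\cap\operatorname{dom}K\},\tag{P}$$

$$\min_{z,\lambda}\{f(z)\mid z\in M,\ (z,\lambda)\in\operatorname{gph}K\}.\tag{Q}$$

Here $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $M$ is closed, and $K:\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph. We call a local minimizer $(\bar z,\bar\lambda)$ of (Q) *artificial* if $\bar z$ is not a local minimizer of (P). Artificial local minimizers and stronger constraint qualifications are two main drawbacks of (Q) discussed in [1, 14].

In that analysis $K$ is given, whereas (P) depends only on $\operatorname{dom}K$. One may therefore hope to avoid the drawbacks by choosing another mapping which the intended solver can handle. Conic modeling is a natural test case, since $\operatorname{gph}K$ is then convex and there is much freedom in choosing it. For example, a $3\times3$ copositivity constraint is usually modeled by splitting the matrix into a positive semidefinite and a nonnegative part. Infinitely many other semidefinite models describe the same constraint.

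We show that the negative findings of [14] can hold for all of these models at once.

- A fixed problem in five variables, with $M=\mathbb R^5$, has a unique local minimizer, while every semidefinite reformulation has artificial ones. In $5s$ variables, one can force $2^s-1$ different nonoptimal values. The same holds over every semialgebraic cone on which addition is an open map (Theorem 4.2).
- A fixed quadratic problem over a compact convex set has a unique local minimizer, and artificial ones remain unavoidable when exponential and power cones are admitted (Theorem 4.3).
- For convex constraints and tame, sufficiently smooth data, the phenomenon disappears under almost every linear perturbation (Theorem 4.4). For a suitable smooth surface $M$ it persists, and the gap between the constraint qualifications is unavoidable as well (Theorem 4.5).

Let us place these results in the literature. Artificial local minimizers of particular reformulations are studied in [1, 5, 14]. Levin, Kileel, and Boumal [13] prove that a lift preserves local minimizers for all objectives exactly when it is an open map. Their bad objective is built from the given lift, while ours is fixed beforehand.

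Scheiderer [18], Fawzi [9], and Bodirsky, Kummer, and Thom [3] exhibit convex sets without any semidefinite reformulation. Our sets do have such reformulations. From [9, 10, 18] we take the idea that a lift produces a finite-dimensional space of dual certificates. The translation to a generic point in Theorem 4.3 also comes from [9, 18].

The closest result on sums of squares is due to Delzell [4]: decompositions of nonnegative quartics into squares of quadratic forms must be discontinuous at $(x_1^2+x_2^2)^2$. Our second example uses this polynomial. The first cannot be explained by an obstruction of that kind, because there a continuous decomposition exists (Lemma 3.1). We know of no earlier problem for which semidefinite reformulations exist and all of them have artificial local minimizers.

Section 2 provides the tools, and Section 3 introduces the examples. Their reformulations are analyzed in Section 4. Section 5 treats copositive and sums-of-squares cones, and Section 6 lists open questions.

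## 2 Notation and preliminaries

### 2.1 Basic notation

We write $\operatorname{ri}$ for the relative interior, $N_\Omega$ for the limiting normal cone, and $\Delta$ for the Laplacian on $\mathbb R^2$.

*Definable* refers to a fixed o-minimal expansion of the real field. Examples are the semialgebraic sets and the structure generated by the exponential function [19]. We use the following facts [7].

- A definable mapping with nonempty values has a definable selection.
- For each $j$, a definable function on an open set is $C^j$ on an open dense subset.
- A definable set with empty interior has measure zero.

Moreover, a semialgebraic function on an open set satisfies a nontrivial polynomial equation and is continuous off the zero set of a nonzero polynomial [2].

### 2.2 Conic reformulations

**Definition 2.1.** Let $X\subset\mathbb R^n$ be nonempty, closed, and convex, and let $C$ be a closed convex cone in a Euclidean space. A *reformulation of $X$ over $C$* is a mapping
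$$K(z)=\{\lambda\in\mathbb R^m\mid L(z,\lambda)\in C\}$$
with $L$ affine and $\operatorname{dom}K=X$. It is *semidefinite* if $C$ is the cone of positive semidefinite matrices of some order.

Semidefinite reformulations include those with linear and second-order cone constraints. We impose no bound on the size, no Slater condition, and no boundedness of $K$.

**Definition 2.2.** The cone $C$ is *stable* if addition $C\times C\to C$ is open. That is, whenever $c_k,c^0,c^1\in C$ and $c_k\to c^0+c^1$, one can write $c_k=c_k^0+c_k^1$ with $c_k^0,c_k^1\in C$ and $c_k^0\to c^0$.

This is the conic form of a classical notion [15]. The following examples are standard, and we include the short proof.

**Lemma 2.3.** *Positive semidefinite cones, pointed closed convex cones of dimension at most three, and $p$-norm cones with $1<p<\infty$ are stable. Finite products of stable cones are stable.*

*Proof.* Put $c=c^0+c^1$. In the semidefinite case, $c^0=c^{1/2}Tc^{1/2}$ for some $0\preceq T\preceq I$, and we take $c_k^0=c_k^{1/2}Tc_k^{1/2}$.

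Consider the other two classes. If $c$ is zero or lies on an extreme ray, then $c^0=\tau c$ with $\tau\in[0,1]$, and we take $c_k^0=\tau c_k$. Otherwise, $c$ lies in the relative interior of $C$ or of a face of codimension one. Near $c$, the cone then coincides with its span or a half-space of its span. Hence $c_k=(1-\tau_k)c+\tau_kc_k'$ with $c_k'\in C$ and $0\le\tau_k\to0$, and we take $c_k^0=(1-\tau_k)c^0$ for large $k$. Products are handled factorwise. ∎

In particular, any finite product of semidefinite, second-order, exponential, and three-dimensional power cones is stable and definable in an o-minimal structure.

### 2.3 Preliminary results

The first lemma extracts all that we need from a reformulation.

**Lemma 2.4.** *Let $K$ be a reformulation of $X$ over a stable definable cone. Let $D\subset\mathbb R^2$ be open and semialgebraic, and let $z\mapsto p_z$ be an affine map into the bivariate polynomials with $p_z\ge0$ on $D$ for all $z\in X$. Then there is a finite-dimensional space $V$ of definable functions on $D$, containing every $p_z$, with the following property.*

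*If $w^0=(z^0,\lambda^0)$, $w^1$, and $w_k=(z_k,\lambda_k)$ belong to $\operatorname{gph}K$, and $w_k\to\tau w^0+(1-\tau)w^1$ with $\tau\in(0,1)$, then there are $\psi_k\in V$ such that*
$$0\le\psi_k\le p_{z_k}\ \text{ on }D,\qquad \psi_k\to\tau p_{z^0}\ \text{ in }V.$$

*Proof.* Choose $\hat w\in\operatorname{ri}\operatorname{gph}K$, and let $F$ be the face of $C$ with $L(\hat w)\in\operatorname{ri}F$. Then $\operatorname{gph}K=L^{-1}(F)$, and $F=C\cap\operatorname{span}F$ is closed and definable.

Fix $x\in D$. The affine function $(z,\lambda)\mapsto p_z(x)$ is nonnegative on $L^{-1}(F)$. Since the range of $L$ meets $\operatorname{ri}F$, strong duality with dual attainment holds [16, Corollary 31.2.1]. This gives $\beta(x)\ge0$ and a vector $B(x)$ with $\langle B(x),\cdot\rangle\ge0$ on $F$ such that
$$p_z(x)=\beta(x)+\langle B(x),L(z,\lambda)\rangle\qquad\text{for all }(z,\lambda).$$
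Choose $\beta$ and $B$ definably. Let $V$ be spanned by $\beta$ and the components of $B$.

By stability, $L(w_k)=c_k^0+c_k^1$ with $c_k^0,c_k^1\in C$ and $c_k^0\to\tau L(w^0)$. Both summands lie in $F$, because $F$ is a face. Set $\psi_k=\tau\beta+\langle B,c_k^0\rangle$. Then $\psi_k\ge0$, $\psi_k\to\tau p_{z^0}$, and
$$p_{z_k}-\psi_k=(1-\tau)\beta+\langle B,c_k^1\rangle\ge0.\qquad∎$$

The second lemma is the main obstruction. It exploits the fact that short segments across the corner of a quadrant, when extended to lines, impose conditions on algebraic functions outside the quadrant.

**Lemma 2.5.** *Let $V$ be a finite-dimensional space of semialgebraic functions on $D=(0,\infty)^2$ which contains $x_1^2$. There is a finite set $E$ such that, for $b\in(0,\infty)\setminus E$, there are no sequences $\psi_k\to x_1^2$ in $V$, $b_k\to b$, and $0<\varepsilon_k\to0$ with*
$$\sup\{|\psi_k(x)|\mid x\in D,\ x_1+b_kx_2=\varepsilon_k\}=o(\varepsilon_k^2).\tag{2.1}$$

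*Proof. Step 1: expansion at the corner.* We claim that there are a nondegenerate compact interval $I\subset(0,\infty)$ and integers $\nu\ge1$ and $j_0\le0$ such that
$$\psi(r\xi,r)=\sum_{j=j_0}^{2\nu}\psi^{[j]}(\xi)\,r^{j/\nu}+O(r^{2+1/\nu})\qquad(r\downarrow0),\tag{2.2}$$
uniformly for $\xi\in I$ and $\psi$ in bounded subsets of $V$. The coefficients depend linearly on $\psi$ and are analytic and algebraic near $I$.

This is Puiseux's theorem with a parameter, whose argument we recall. For each member $\psi$ of a basis of $V$, the function $h(\xi,r)=\psi(r\xi,r)$ satisfies a squarefree polynomial equation $R(\xi,r,h)=0$. Multiply the leading coefficients and discriminants of these equations with polynomials off whose zeros the functions $h$ are continuous. The product has the form $r^l\delta(\xi,r)$ with $\delta(\cdot,0)\not\equiv0$. Pick $\xi_0>0$ with $\delta(\xi_0,0)\ne0$.

Over a small complex bidisk around $(\xi_0,0)$ with $\{r=0\}$ removed, the roots of each $R$ form an unramified covering. The base has fundamental group $\mathbb Z$. After substituting $r=u^\nu$ for a suitable common $\nu$, the roots are therefore single-valued and holomorphic. By the elementary bound on the roots of a polynomial, they have at most poles along $u=0$.

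By continuity, $h(\xi,u^\nu)$ equals one of these roots for real $\xi$ and $u>0$. Its Laurent series gives (2.2). The coefficients are analytic. They are successive limits of semialgebraic functions, so they are semialgebraic and hence algebraic.

*Step 2: the exceptional set.* Let $g_1,\dots,g_q$ span all coefficients occurring in (2.2). For $b>0$, put
$$W(b)=\operatorname{span}\{(\xi+b)^{2-j/\nu}g_i(\xi)\mid j_0\le j<2\nu,\ 1\le i\le q\},$$
viewed as a space of functions on $I$.

Let $\mu=\max_{b>0}\dim W(b)$. Choose $\mu$ of the displayed generators and $\mu$ points of $I$ whose evaluation determinant is nonzero for some $b$. This determinant is analytic and semialgebraic in $b\in(0,\infty)$, so it has finitely many zeros. We put them into $E$.

For $b\notin E$ and $b'$ near $b$, the chosen generators form a basis of $W(b')$. Coordinates in this basis depend continuously on $b'$ and on the $\mu$ function values. Thus
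$$b_k\to b,\quad h_k\in W(b_k),\quad h_k\to h\text{ uniformly on }I\quad\Longrightarrow\quad h\in W(b).\tag{2.3}$$

The algebraic functions $g_i$ continue analytically along every path in $\mathbb C$ which avoids a certain finite set $Z$. Add to $E$ all $b$ with $-b\in Z$.

For $b\notin E$, take a path from an interior point of $I$ to $-b$ which avoids $Z$ and meets $-b$ only at its end. Along this path, the continuation of every generator of $W(b)$ tends to zero, since all exponents $2-j/\nu$ are positive. The function $\xi^2$ tends to $b^2\ne0$. Hence
$$\xi^2\notin W(b).\tag{2.4}$$

*Step 3: conclusion.* Suppose that (2.1) holds for some $b\notin E$. For $r=\varepsilon_k/(\xi+b_k)$, the point $(r\xi,r)$ lies on the segment in (2.1). Dividing (2.2) by $r^2$ yields
$$\psi_k^{[2\nu]}(\xi)+\sum_{j<2\nu}\varepsilon_k^{j/\nu-2}(\xi+b_k)^{2-j/\nu}\psi_k^{[j]}(\xi)\to0$$
uniformly on $I$. The first term tends uniformly to $(x_1^2)^{[2\nu]}=\xi^2$, and the sum belongs to $W(b_k)$. By (2.3), $\xi^2\in W(b)$, which contradicts (2.4). ∎

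## 3 Two example problems

### 3.1 Copositive optimization

For $z\in\mathbb R^5$, let
$$A(z)=\begin{pmatrix}1&z_1&-z_2\\ z_1&z_3&-z_4\\ -z_2&-z_4&z_5\end{pmatrix},\qquad p_z(x)=(x_1,x_2,1)\,A(z)\,(x_1,x_2,1)^\top,$$
and define
$$X_{\rm cop}=\{z\mid A(z)\text{ is copositive}\}=\{z\mid p_z\ge0\text{ on }\mathbb R^2_+\}.$$
This set contains all points $\zeta(b,\varepsilon)=(b,\varepsilon,b^2,b\varepsilon,\varepsilon^2)$, because
$$p_{\zeta(b,\varepsilon)}(x)=(x_1+bx_2-\varepsilon)^2.$$
With $\varphi(b,\varepsilon)=(5+b^2)\varepsilon^6-6\varepsilon^5$, our objective is
$$f_{\rm cop}(z)=\|z-\zeta(z_1,z_2)\|^2+\varphi(z_1,z_2).$$

Every copositive $3\times3$ matrix is the sum of a positive semidefinite and an entrywise nonnegative matrix [6]. The diagonal of the second summand can be moved into the first. Thus a semidefinite reformulation of $X_{\rm cop}$ is
$$K_{\rm cop}(z)=\{\lambda\in\mathbb R^3_+\mid A(z)-\Lambda(\lambda)\succeq0\},$$
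where $\Lambda(\lambda)$ is symmetric with zero diagonal and off-diagonal entries $\lambda$. The $2\times2$ minors show that $K_{\rm cop}$ is locally bounded, so it satisfies the inner semicompactness assumption of [14].

**Lemma 3.1.**

(a) *The only local minimizer of $f_{\rm cop}$ on $X_{\rm cop}$ is $\zeta(0,1)$. It is global and has value $-1$.*

(b) *The mapping $K_{\rm cop}$ has a continuous selection on $X_{\rm cop}$.*

*Proof.* (a) If $z\ne\zeta(z_1,z_2)$, then $f_{\rm cop}$ decreases strictly along the feasible segment from $z$ to $\zeta(z_1,z_2)$. A local minimizer therefore equals $\zeta(b,\varepsilon)$ for a local minimizer $(b,\varepsilon)$ of $\varphi$.

We cannot have $\varepsilon=0$, since $\varphi(b,\cdot)$ is negative for small positive arguments. For $\varepsilon\ne0$, stationarity gives $b=0$ and then $\varepsilon=1$. Finally, $\varphi\ge5\varepsilon^6-6\varepsilon^5\ge-1$.

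(b) We construct a continuous map $A\mapsto S(A)\succeq0$ on the copositive $3\times3$ matrices such that $S(A)\le A$ entrywise, with equality on the diagonal. We use the customary parametrization by angles, cf. [12].

Put $d_i=\sqrt{A_{ii}}$ and assume first that all $d_i$ are positive. Let
$$\theta_{ij}=\arccos\min\{A_{ij}/(d_id_j),1\}.$$
The decomposition above provides three vectors whose mutual angles are at least $\theta_{ij}$. Hence $\theta_{12}+\theta_{13}+\theta_{23}\le2\pi$.

For $\{i,j,l\}=\{1,2,3\}$ with $i<j$, set
$$\theta'_{ij}=\theta_{ij},\qquad\theta'_{jl}=\max\{\theta_{jl},\pi-\theta_{ij}\},\qquad\theta'_{il}=2\pi-\theta'_{ij}-\theta'_{jl}.$$
Each new angle lies between the old one and $\pi$, and their sum is $2\pi$. Let $S^l$ be the Gram matrix of three planar vectors with these angles and lengths $d_1,d_2,d_3$. Then $S^l\le A$ and $S^l_{ij}=\min\{A_{ij},d_id_j\}$. Define
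$$S(A)=\frac{\sum_l d_l^{-1}S^l}{\sum_l d_l^{-1}}.$$

If some $d_l$ vanishes, define $S(A)_{ij}=\min\{A_{ij},d_id_j\}$ for all $i,j$. Since $A_{ij}\ge-d_id_j$, this matrix has a zero row and is positive semidefinite.

It remains to check continuity of the off-diagonal entries at such a point. If $d_id_j=0$, it follows from the general bound $|S(A)_{ij}|\le d_id_j$. If $d_id_j>0$, then the third number $d_l$ vanishes, and the weight of $S^l$ tends to one. ∎

### 3.2 Quadratic optimization over nonnegative quartics

Let $z=(p,a,\alpha,e,\gamma)\in\mathbb R^{20}$, where $p$ is a bivariate polynomial of degree at most four, $a\in\mathbb R^2$, and $\alpha,e,\gamma\in\mathbb R$. Put $q_z(x)=\|x\|^2-2a^\top x+\alpha$. Define $X_{\rm sos}$ by
$$0\le p(x)\le\gamma+4(1+\|x\|^2)q_z(x),\qquad\Delta p(x)=16q_z(x)-8e\qquad(x\in\mathbb R^2),$$
$$\|a\|^2\le\alpha\le1,\qquad e^2\le\gamma\le1,\qquad0\le e\le1-\|a\|.$$
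This set is compact and convex. It has a semidefinite reformulation, because nonnegative bivariate polynomials of degree at most four are sums of squares [11].

For $\|a\|\le1$ we have $\|x-a\|^2\le2(1+\|x\|^2)$. Hence $X_{\rm sos}$ contains
$$\eta(a,e)=\big((\|x-a\|^2-e)^2,\ a,\ \|a\|^2,\ e,\ e^2\big)\qquad\text{whenever }0\le e\le1-\|a\|.$$

Let $p^{(4)}$ be the homogeneous part of $p$ of degree four, and let $|\cdot|$ be the Euclidean norm of the coefficient vector. We use the quadratic objective
$$f_{\rm sos}(z)=\big|p^{(4)}-\|x\|^4\big|^2+60(\alpha-\|a\|^2)+5(\gamma-e^2)-e^2.$$

The mean of $p$ over the circle with center $a$ and radius $r$ equals $p(a)+r^2\Delta p(a)/4+r^4\Delta^2p/64$. Let $m(z)$ denote this mean for $r=\sqrt e$. On $X_{\rm sos}$, the constraints give
$$0\le m(z)=p(a)+4e(\alpha-\|a\|^2)-e^2\le\gamma-e^2+12(\alpha-\|a\|^2).\tag{3.1}$$

**Lemma 3.2.** *The only local minimizer of $f_{\rm sos}$ on $X_{\rm sos}$ is $\eta(0,1)$. It is global and has value $-1$.*

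*Proof.* For fixed $(a,e)$, the objective is convex in the remaining variables, and its minimum $-e^2$ is attained at $\eta(a,e)$. A local minimizer $z$ therefore satisfies $p^{(4)}=\|x\|^4$, $\alpha=\|a\|^2$, and $\gamma=e^2$. By (3.1), $m(z)=0$.

If $e>0$, then $p$ vanishes on the circle and is divisible by $\|x-a\|^2-e$. The quotient is nonpositive inside and nonnegative outside the circle, so it has the same divisor. If $e=0$, then $p(a)=\Delta p(a)=0$, and nonnegativity forces all Taylor terms of $p$ at $a$ of degree at most three to vanish. In both cases $z=\eta(a,e)$.

If $e<1$, moving $(a,e)$ towards $(0,1)$ decreases $f_{\rm sos}(\eta(a,e))=-e^2$. Thus $e=1$ and $a=0$. ∎

## 4 Analysis of the reformulations

### 4.1 Local minimizers

We begin with the geometric statement behind the first example.

**Proposition 4.1.** *Let $s\ge1$, and let $K$ be a reformulation of $X_{\rm cop}^s$ over a stable semialgebraic cone. There is a finite set $E$ with the following property. Suppose that the $i$-th block of $\bar z\in X_{\rm cop}^s$ is $\zeta(b,0)$ with $b\in(0,\infty)\setminus E$, and let $\bar\lambda\in\operatorname{ri}K(\bar z)$. Then no sequence $(z_k,\lambda_k)\to(\bar z,\bar\lambda)$ in $\operatorname{gph}K$ has $i$-th blocks of the form*
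$$\zeta(b_k,\varepsilon_k)+o(\varepsilon_k^2)\qquad\text{with }b_k\to b,\quad0<\varepsilon_k\to0.$$

*Proof.* For each $i$, apply Lemma 2.4 with $D=(0,\infty)^2$ to the polynomial of the $i$-th block. The resulting space consists of semialgebraic functions and contains $p_0=x_1^2$. Let $E$ be the union of the $s$ finite sets supplied by Lemma 2.5.

Both $0$ and $2\zeta(b,0)$ belong to $X_{\rm cop}$, as their polynomials have nonnegative coefficients. Replace the $i$-th block of $\bar z$ by these two points, and choose $w^0,w'\in\operatorname{gph}K$ above the respective results. Their midpoint lies in $\{\bar z\}\times K(\bar z)$.

Since $\bar\lambda\in\operatorname{ri}K(\bar z)$, the point $(\bar z,\bar\lambda)$ is a proper convex combination of this midpoint and another point of the fiber. Consequently,
$$(\bar z,\bar\lambda)=\tau w^0+(1-\tau)w^1$$
for some $w^1\in\operatorname{gph}K$ and $\tau\in(0,1)$.

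For a sequence as in the statement, the polynomials of the $i$-th blocks are $o(\varepsilon_k^2)$ uniformly on $\{x\in D\mid x_1+b_kx_2=\varepsilon_k\}$. The same then holds for the functions $\psi_k$ from Lemma 2.4. As $\psi_k/\tau\to x_1^2$, this contradicts Lemma 2.5. ∎

We can now prove the main result. By Lemma 2.3, it applies to every semidefinite reformulation.

**Theorem 4.2.**

(a) *Let $f=f_{\rm cop}$ and $M=\mathbb R^5$, and let $K$ be any reformulation of $X_{\rm cop}$ over a stable semialgebraic cone. Then (P) has exactly one local minimizer, with value $-1$. For all but finitely many $b>0$ and every $\bar\lambda\in\operatorname{ri}K(\zeta(b,0))$, the point $(\zeta(b,0),\bar\lambda)$ is an artificial local minimizer of (Q), with value $0$.*

(b) *Let $f(z^{(1)},\dots,z^{(s)})=\sum_{i=1}^s2^{i-1}f_{\rm cop}(z^{(i)})$ and $M=\mathbb R^{5s}$, and let $K$ be any reformulation of $X_{\rm cop}^s$ over a stable semialgebraic cone. Then (P) has exactly one local minimizer, while (Q) has artificial local minimizers with at least $2^s-1$ different values.*

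*Proof.* (a) The statement on (P) is Lemma 3.1(a). Let $b\notin E$, and suppose that feasible points $(z_k,\lambda_k)\to(\zeta(b,0),\bar\lambda)$ satisfy $f_{\rm cop}(z_k)<0$. Write $b_k,\varepsilon_k$ for the first two coordinates of $z_k$. Since $\varphi(b_k,\varepsilon_k)\ge-6\varepsilon_k^5$, we obtain
$$\|z_k-\zeta(b_k,\varepsilon_k)\|^2<6\varepsilon_k^5.$$
Thus $\varepsilon_k>0$ and $z_k=\zeta(b_k,\varepsilon_k)+O(\varepsilon_k^{5/2})$. Proposition 4.1 excludes this.

(b) A local minimizer of (P) is locally minimal in each block, which gives uniqueness. Fix $b>0$ outside $E$ and a nonempty set $J\subset\{1,\dots,s\}$. Let $\bar z$ have the block $\zeta(b,0)$ for $i\in J$ and the block $\zeta(0,1)$ otherwise, and take $\bar\lambda\in\operatorname{ri}K(\bar z)$.

The argument in (a) shows that $f_{\rm cop}(z^{(i)})\ge0$ for $i\in J$ at all feasible points near $(\bar z,\bar\lambda)$. The other blocks of $\bar z$ are globally minimal. Hence $(\bar z,\bar\lambda)$ is a local minimizer with value $-\sum_{i\notin J}2^{i-1}$. These values are distinct and nonoptimal. ∎

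By Lemma 3.1(b), the mapping $K_{\rm cop}$ offers at each point one realization of the implicit variable at which local minimality is judged correctly. Theorem 4.2 shows that no semidefinite model can keep only such realizations.

The second example permits a quadratic objective and cones which are not semialgebraic.

**Theorem 4.3.** *Let $f=f_{\rm sos}$ and $M=\mathbb R^{20}$, and let $K$ be any reformulation of $X_{\rm sos}$ over a stable definable cone. Then (P) has exactly one local minimizer, with value $-1$. For each $t$ in an open dense subset of the open unit disk, (Q) has an artificial local minimizer $(\eta(t,0),\bar\lambda)$ with value $0$.*

*Proof.* The statement on (P) is Lemma 3.2. Apply Lemma 2.4 with $D=\mathbb R^2$ to the component $p$ of $z$. For $t$ in an open dense set, all members of $V$ are $C^4$ near $t$. Fix such a $t$ with $\|t\|<1$, and put $y=x-t$.

The polynomials
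$$p^0=2(y_1^2-y_2^2)^2,\qquad p^1=8y_1^2y_2^2$$
are nonnegative, have sum $2\|y\|^4$, and both have Laplacian $16\|y\|^2$. Hence $z^j=(p^j,t,\|t\|^2,0,0)$ belongs to $X_{\rm sos}$ for $j=0,1$. Choose $w^j\in\operatorname{gph}K$ above $z^j$. Their midpoint has the form $(\eta(t,0),\bar\lambda)$.

Suppose that feasible points converge to this midpoint with $f_{\rm sos}(z_k)<0$. Write $z_k=(p_k,a_k,\alpha_k,e_k,\gamma_k)$. By (3.1),
$$0\le m(z_k)<e_k^2/5.\tag{4.1}$$
In particular, $r_k=\sqrt{e_k}$ is positive, and it tends to zero.

Lemma 2.4 yields $0\le\psi_k\le p_k$ with $\psi_k\to(y_1^2-y_2^2)^2$ in $V$, hence in $C^4$ near $t$. Therefore
$$m(z_k)\ge\frac1{2\pi}\int_0^{2\pi}\psi_k\big(a_k+r_k(\cos\theta,\sin\theta)\big)\cos4\theta\,d\theta.$$
Expand $\psi_k$ at $a_k$ to order four. The terms of degree at most three integrate to zero against $\cos4\theta$. The quartic term and the remainder together equal $r_k^4(\cos^22\theta+o(1))$, uniformly in $\theta$. Thus $m(z_k)\ge(1/4+o(1))e_k^2$, which contradicts (4.1). ∎

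### 4.2 Perturbations and constraint qualifications

Both objectives above are degenerate, and this cannot be avoided when the constraints are convex. The next result is in the spirit of the genericity theory in [8].

**Theorem 4.4.** *Let $M$, $\operatorname{gph}K$, and $\operatorname{dom}K$ be closed, convex, and definable. Let $f$ be definable with a locally Lipschitz gradient. For almost every $v\in\mathbb R^n$, problem (Q) with objective $f_v(z)=f(z)-v^\top z$ has no artificial local minimizer.*

*Proof.* The set of exceptional $v$ is definable. If it is not null, it contains a nonempty open set $O$. After shrinking $O$, we can choose artificial local minimizers $(z(v),\lambda(v))$ which depend continuously on $v\in O$.

Let $S=M\cap\operatorname{dom}K$, let $\Pi$ be the projection onto $S$, and put
$$G=\{(z,v)\mid z\in S,\ v-\nabla f(z)\in N_S(z)\}.$$
Convexity of the feasible set of (Q) gives $(z(v),v)\in G$. The map $(z,v)\mapsto z+v-\nabla f(z)$ is a homeomorphism from $G$ onto $\mathbb R^n$, with inverse $u\mapsto(\Pi u,\ u-\Pi u+\nabla f(\Pi u))$. By invariance of domain, $\{(z(v),v)\mid v\in O\}$ is open in $G$.

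Fix $\bar v\in O$ and put $\bar z=z(\bar v)$. As $\bar z$ is not locally minimal for (P), there are $z_k\to\bar z$ in $S$ with $f_{\bar v}(z_k)<f_{\bar v}(\bar z)$. Let $1/\sigma$ be a Lipschitz constant of $\nabla f$ near $\bar z$, and set
$$z_k^+=\Pi\big(z_k-\sigma\nabla f_{\bar v}(z_k)\big),\qquad v_k=\bar v+\frac{z_k-z_k^+}{\sigma}+\nabla f(z_k^+)-\nabla f(z_k).$$
Then $(z_k^+,v_k)\to(\bar z,\bar v)$ in $G$, so $z_k^+=z(v_k)$ for large $k$.

The descent lemma gives $f_{\bar v}(z_k^+)\le f_{\bar v}(z_k)$ for large $k$. Hence the feasible points $(z(v_k),\lambda(v_k))$ converge to $(\bar z,\lambda(\bar v))$ and have smaller values of $f_{\bar v}$. This contradicts local minimality. ∎

Convexity of $M$ is essential here. The example showing this also concerns the subregularity conditions of [14].

Two closed sets $\Omega_1,\Omega_2$ are *subtransversal* at a common point if, near that point, $\operatorname{dist}(\cdot,\Omega_1\cap\Omega_2)$ is bounded by a multiple of $\operatorname{dist}(\cdot,\Omega_1)+\operatorname{dist}(\cdot,\Omega_2)$. In that case $N_{\Omega_1\cap\Omega_2}\subset N_{\Omega_1}+N_{\Omega_2}$ there [14, Lemma 2.2(c)]. The implicit constraint qualification is subtransversality of $M$ and $\operatorname{dom}K$. The explicit one is subtransversality of $M\times\mathbb R^m$ and $\operatorname{gph}K$.

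**Theorem 4.5.** *Let $M=\zeta(\mathbb R^2)$ and $f(z)=v^\top z$, where $v$ belongs to the nonempty open set*
$$U=\{v\in\mathbb R^5\mid v_1<0<v_3,\ \ v_4^2<4v_3v_5,\ \ 2v_2v_3<v_1v_4\}.$$
*Let $K$ be any reformulation of $X_{\rm cop}$ over a stable semialgebraic cone.*

(a) *Problem (P) has exactly one local minimizer, and the implicit constraint qualification holds at every feasible point.*

(b) *For all $v\in U$ outside finitely many hyperplanes, (Q) has an artificial local minimizer at which the explicit constraint qualification fails.*

*Proof.* We have $M\subset X_{\rm cop}$, and $h(b,\varepsilon)=v^\top\zeta(b,\varepsilon)$ is a strongly convex quadratic function. This proves (a).

Put $\bar b=-v_1/(2v_3)>0$ and $\bar z=\zeta(\bar b,0)$. At $(\bar b,0)$ we have $\partial_bh=0$ and $\partial_\varepsilon h<0$. Thus $(\bar b,0)$ minimizes $h$ on $\{\varepsilon\le0\}$, while $-v\notin N_M(\bar z)$.

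Outside finitely many hyperplanes, $\bar b\notin E$. Take $\bar\lambda\in\operatorname{ri}K(\bar z)$. By Proposition 4.1, all feasible points near $(\bar z,\bar\lambda)$ have $z_2\le0$. Hence $(\bar z,\bar\lambda)$ is an artificial local minimizer.

If the explicit constraint qualification held there, we would have $-v\in N_M(\bar z)+u$ for some $u$ with $(u,0)\in N_{\operatorname{gph}K}(\bar z,\bar\lambda)$. By convexity, $u^\top(z-\bar z)\le0$ on $X_{\rm cop}$, and hence on $M$. So $u$ belongs to the linear space $N_M(\bar z)$. This gives $-v\in N_M(\bar z)$, a contradiction. ∎

## 5 Consequences for standard cones

Call a reformulation *faithful* if (Q) has no artificial local minimizer for any $f$ and $M$. A sufficient condition is inner semicontinuity of $K$ relative to its domain: for $\bar\lambda\in K(\bar z)$ and $z_k\to\bar z$ in $\operatorname{dom}K$, there are $\lambda_k\in K(z_k)$ with $\lambda_k\to\bar\lambda$. Indeed, every descent sequence of (P) then lifts to one of (Q), cf. [13].

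**Corollary 5.1.**

(a) *The cone of copositive $n\times n$ matrices has a faithful semidefinite reformulation if and only if $n\le2$.*

(b) *For $n,d\ge1$, the cone of sums of squares of forms of degree $d$ in $n$ variables has a faithful semidefinite reformulation if and only if $n\le2$ or $d=1$.*

*Proof.* In the excluded cases, $X_{\rm cop}$ is an affine section of the cone. For (a), pad $A(z)$ with zeros. For (b), use the forms
$$x_3^{2d-4}\,(x_1^2,x_2^2,x_3^2)\,A(z)\,(x_1^2,x_2^2,x_3^2)^\top,$$
which by [6] are sums of squares exactly when $A(z)$ is copositive. Take the corresponding affine subspace as $M$ and apply Theorem 4.2(a).

For $n=1$, and in (b) for $d=1$, no implicit variable is needed. For copositive $2\times2$ matrices, the standard reformulation has as its images the intervals
$$\big[\max\{0,A_{12}-\sqrt{A_{11}A_{22}}\},\ A_{12}+\sqrt{A_{11}A_{22}}\big],$$
whose endpoints are continuous.

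For binary forms, let $K(p)$ be the set of positive semidefinite Gram matrices of $p$. Let $p_k\to p$ in $\operatorname{dom}K$ and $G\in K(p)$. If $p=0$, then $G=0$, and all Gram matrices of $p_k$ tend to zero, as one sees by integrating over the unit circle.

Otherwise, write $p=h^2u$, where $h$ is a product of real linear forms and $u$ is positive definite. In any sum-of-squares representation of $p$, each squared form is divisible by $h$. Thus $G$ is induced by a Gram matrix $G'$ of $u$.

By continuity of roots, $p_k=|h_k|^2u_k$ with complex forms $h_k\to h$ and real forms $u_k\to u$. A mapping with convex graph is inner semicontinuous on the interior of its domain [17, Theorem 5.9]. Hence the $u_k$ have positive semidefinite Gram matrices converging to $G'$. Multiplying the associated sums of squares by $(\operatorname{Re}h_k)^2+(\operatorname{Im}h_k)^2$ gives elements of $K(p_k)$ converging to $G$. ∎

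For $n\ge5$, the copositive cone has no semidefinite reformulation at all [3]. The new cases in (a) are $n=3$ and $n=4$, where such reformulations exist [6] but none is faithful.

## 6 Concluding remarks

The comparison of (P) and (Q) in [14] concerns a chosen mapping $K$. We have shown that artificial local minimizers and the loss of a constraint qualification can be forced by the original problem throughout the class of semidefinite reformulations. One $3\times3$ copositivity constraint suffices for the first effect, and an additional smooth surface constraint yields both. Theorem 4.4 marks the limit: with convex constraints and tame, sufficiently smooth data, artificial local minimizers do not survive a generic linear perturbation.

Two questions remain open. We do not know whether five is the smallest dimension in which a semidefinitely representable closed convex set can lack a faithful semidefinite reformulation. We also do not know whether Theorem 4.2 remains true when exponential cones are admitted, since Lemma 2.5 uses semialgebraicity.
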